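# The Price of Stability for Multivariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winckelman and Foucart showed that a univariate ReLU network cannot overfit once its breakpoints are confined between suitable data sites. Its uniform error is then controlled by the approximation, training, and measurement errors through a constant $\eta$, and about two sites per neuron give $\eta=3$. We ask how many sites are needed in $d\ge2$ variables, when the hyperplanes of the neurons are given and the sites may be placed optimally.

For $k$ hyperplanes in general position, we prove that $O(k+k^d/M^{2d-2})$ sites suffice to achieve $\eta\le M$. In the worst case this is optimal up to a constant factor when $d\ge3$, and up to a power of $\log M$ when $d=2$. For random hyperplanes and any fixed $M>1$, the number of sites needed is of order $k^d$, however tightly the neurons are constrained, provided they can move at all. Unisolvence, by comparison, takes only $O(k)$ sites.

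**Keywords:** unisolvence, optimal recovery, generalization, hyperplane arrangements, discrepancy

## 1 Introduction

Suppose we already know, very nearly, where the creases of a ReLU network belong. How much data does it take before a good fit on the data forces a good fit everywhere?

Let $\mathcal X=[0,1]^d$, let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$, and write $\|w\|_X=\max_{x\in X}|w(x)|$ for a finite set of *sites* $X\subset\mathcal X$. Given a set $\Sigma$ of bounded functions, let $\eta=\eta(\Sigma,X)$ be the least constant such that

$$\|S-Z\|_\infty\le\eta\,\|S-Z\|_X\qquad\text{for all }S,Z\in\Sigma,$$

with $\eta=\infty$ if there is none. Winckelman and Foucart (2026) prove that, for every target $f$, all labels $y$, and every $S\in\Sigma$,

$$\|f-S\|_\infty\le(1+\eta)\inf_{Z\in\Sigma}\|f-Z\|_\infty+\eta\big(\|y-S\|_X+\|y-f\|_X\big).\tag{1}$$

They also prove that no bound of this form has all its constants smaller than $\eta$. Their main example is a univariate network whose $k$ breakpoints slide within prescribed gaps between $2k+2$ equally spaced sites. It has $\eta=3$, regardless of $k$.

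Confining a breakpoint to a gap amounts to prescribing the sites at which the neuron is active, and this makes sense in any dimension. Call $H=(a_1,\dots,a_k)$ an *arrangement* if the $a_j$ are affine functions whose zero sets are distinct hyperplanes meeting the interior of $\mathcal X$. For sites $X$ lying on none of these hyperplanes, set

$$\Sigma(H,X):=\Big\{\ell+\sum_{j=1}^kc_j\,\mathrm{ReLU}(\tilde a_j)\ :\ c_j\in\mathbb R,\ \ \ell,\tilde a_j\text{ affine},\ \ \tilde a_j(x)a_j(x)\ge0\ \ \forall x\in X,\ \forall j\Big\}.$$

The constraints are linear, and for $d=1$ they recover the example above. We study

$$m(H,M):=\min\big\{|X|\ :\ \eta(\Sigma(H,X),X)\le M\big\},\qquad M>1.$$

Our main result (Theorems 5 and 9) is that, for $d\ge3$,

$$\max_{H\text{ generic}}m(H,M)\ \asymp\ k+\frac{k^d}{M^{2d-2}},\tag{2}$$

with constants depending only on $d$. For $d=2$ the upper bound is the same, while our lower bound loses a factor $\log^{10}(2M)$ in the second term.

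Thus $O(k)$ sites always achieve $\eta=O(\sqrt k)$. In particular they achieve *unisolvence*: networks in $\Sigma(H,X)$ that agree on $X$ agree everywhere. A value of $\eta$ independent of the width, however, can cost $k^d$ sites.

This cost is typical. For random hyperplanes, Theorem 10 shows that $m(H,M)\asymp k^d$ for each fixed $M$, and that $O(k)$ sites force $\eta\gtrsim k^{1/2-1/(2d^2)}$. In the plane, the latter reads $\eta\gtrsim k^{3/8}$. Both lower bounds apply to every constraint set that contains a parameter neighborhood of a network with the given hyperplanes and non-zero outer weights.

From now on $d\ge2$, and $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

## 2 Relation to Other Work

Bounds like (1) for nonlinear model classes also appear in Cohen et al. (2022), where $\eta$ is an inverse stability constant. The identification of a ReLU network from finitely many exact values is studied by Bona-Pellissier et al. (2022) and Xia and Xu (2025). For $\tanh$ networks with $P$ parameters, Grohs and Trödler (2026) show that $2P+1$ generic sites make $\eta$ finite on compact sets of regular parameters. Their constant comes from compactness, whereas our subject is its size.

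For a vector space, bounding $\eta$ is known as sampling discretization of the uniform norm. A space of dimension $n$ may need exponentially many sites for bounded $\eta$ (Kashin et al., 2021), while $2n$ sites always give $\eta=O(\sqrt n)$ (Krieg et al., 2024). Our upper bound applies the latter theorem on each piece of a cutting, in the sense of Chazelle and Friedman (1990). The harder task is to show that this combination cannot be improved. We are not aware of an earlier result like (2).

Our lower bounds hide a bump between the sites, a standard device which Berner et al. (2023) apply to ReLU networks. In their setting, the neurons that form the bump are chosen to suit the sites. Here the hyperplanes come first, so one arrangement has to produce bumps almost everywhere in the cube.

The accuracy of these bumps comes from discrepancy theory, following Matoušek (1995). See Siegel (2023) for its use in approximation by shallow networks, Alon, Gonen, et al. (2021) for its relation to margins, and Smirnov and Vershynin (2025) for the related problem of improving the discrepancy of a random sample. Appendix B assembles the estimate we need from known techniques, including a counting argument of Alon, Hanneke, et al. (2021).

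## 3 Linearization and Other Key Concepts

**Definition 1** ***Generic Arrangements and Open Constraints***
*An arrangement $H$ is **generic** if, at every $x\in\mathcal X$, the normals of its hyperplanes through $x$ and of the facets of $\mathcal X$ through $x$ are together linearly independent. A set $\Sigma$ is **open at** $H$ if, for some affine $\ell$ and non-zero $c_1,\dots,c_k$, it contains $\tilde\ell+\sum_jc_j\mathrm{ReLU}(\tilde a_j)$ for all affine $\tilde\ell,\tilde a_j$ sufficiently close to $\ell,a_j$.*

The set $\Sigma(H,X)$ is always open at $H$. We compare such sets with the vector spaces

$$V(H):=\Big\{\ell+\sum_jc_j\mathrm{ReLU}(a_j)\Big\}\ \subset\ W(H):=\Big\{\ell_0+\sum_j\ell_j\,\mathbf 1[a_j\ge0]\ :\ \ell_0,\dots,\ell_k\text{ affine}\Big\}.$$

Crossing only the $j$th hyperplane changes the affine formula for $w\in W(H)$ by $\ell_j$. Hence $w$ determines $\ell_0,\dots,\ell_k$, and $\dim V(H)=k+d+1$.

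**Lemma 2** ***No Open Constraint Beats the Linearization***
*If $\Sigma$ is open at $H$, then $\eta(\Sigma,X)\ge\eta(W(H),X)\ge\eta(V(H),X)$ for every finite $X\subset\mathcal X$.*

**Proof 2** Given $w\in W(H)$, take $B\ge\max_j\|\ell_j/c_j\|_\infty$. For small $\varepsilon>0$, both

$$S_\varepsilon=\ell+\varepsilon\ell_0+\sum_jc_j\mathrm{ReLU}\big(a_j+\varepsilon B+\varepsilon\ell_j/c_j\big)\quad\text{and}\quad Z_\varepsilon=\ell+\sum_jc_j\mathrm{ReLU}(a_j+\varepsilon B)$$

belong to $\Sigma$. Moreover, $(S_\varepsilon-Z_\varepsilon)/\varepsilon\to w$ at every point of $\mathcal X$, including points on the hyperplanes. If $\eta(\Sigma,X)<\infty$, passing to the limit gives $|w(z)|\le\eta(\Sigma,X)\|w\|_X$ for all $z$. The second inequality follows from $V(H)\subset W(H)$. ■

Let $\mathcal X_H$ denote the cube with the hyperplanes removed. Suppose $H$ is generic and $x\in\mathcal X$. By linear independence, every choice of strict signs for the $a_j$ vanishing at $x$ occurs at points of $\mathcal X_H$ arbitrarily near $x$. Taking limits and convex combinations, we obtain

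$$\Big|\ell_0(x)+\sum_jt_j\ell_j(x)\Big|\le\sup_{\mathcal X_H}|w|\tag{3}$$

whenever all $t_j\in[0,1]$ and $t_j=\mathbf 1[a_j(x)>0]$ for those $j$ with $a_j(x)\ne0$. In particular, $\|w\|_\infty$ can be computed on any dense subset of $\mathcal X_H$. Inequality (3) also yields a converse to Lemma 2, proved in Appendix A.

**Lemma 3** ***The Converse Costs*** $2d$ ***Sites per Neuron***
*Let $H$ be generic, $X\subset\mathcal X_H$ finite, and $\varepsilon>0$. There is $X'\subset\mathcal X_H$ with $|X'|\le|X|+2dk$ and $\eta(\Sigma(H,X'),X')\le(1+\varepsilon)\,\eta(W(H),X)$.*

One might suspect that the $k^d$ in (2) merely counts regions of linearity. The next example can have that many regions and is nonetheless cheap.

**Proposition 4** ***Axis-Parallel Arrangements Need Few Sites***
*If every hyperplane of $H$ is orthogonal to a coordinate axis, then $m(H,M)\le Ck$ for all $M>2d-1$.*

**Proof 4** We use blending interpolation (Gordon, 1971). Let $P_i$ interpolate linearly in $x_i$ between $x_i=0$ and $x_i=1$. Put $P=\prod_iP_i$ and $Q_i=\prod_{l\ne i}P_l$. Any $w\in W(H)$ is a sum of functions $w_i$ that are affine in the other variables once $x_i$ is fixed. These satisfy $Q_iw_i=w_i$, and $Q_lw_i=Pw_i$ for $l\ne i$. Therefore

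$$w=\sum_iQ_iw-(d-1)Pw.$$

The values of $Q_iw$ and $Pw$ are convex combinations of values of $w$ on the edges of the cube. The hyperplanes divide these edges into $2^{d-1}(k+d)$ intervals. Placing a site near each end of each interval gives $\eta(W(H),X)\le2d-1+\varepsilon$. Since $H$ is generic, Lemma 3 applies. ■

## 4 Placing the Data Well

**Theorem 5** ***Main Upper Bound***
*Every generic arrangement of $k$ hyperplanes satisfies $m(H,M)\le C\big(k+k^d/M^{2d-2}\big)$ for all $M>1$.*

**Proof 5** We first show that $m(H,M)\le Ck^d$ for every $M>1$. The hyperplanes divide the cube into polytopes. These have at most $\binom{k+2d}{d}$ distinct vertices, each belonging to at most $2^d$ polytopes. Shrink each polytope by the factor $1-\varepsilon$ toward an interior point, and let $X$ consist of the resulting vertices. The supremum of an affine function's modulus on a polytope is at most $(1+\varepsilon)/(1-\varepsilon)$ times that on the shrunken copy. So $\eta(W(H),X)\le(1+\varepsilon)/(1-\varepsilon)$, and Lemma 3 gives the claim.

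For large $M$, we use two known results.

- (Chazelle and Friedman, 1990.) Given $k$ hyperplanes and $1\le r\le k$, one can cover $\mathbb R^d$ by at most $Cr^d$ closed, possibly unbounded simplices, the interior of each meeting at most $k/r$ of the hyperplanes.
- (Krieg et al., 2024, Theorem 2.) For any $n$-dimensional space of bounded functions on any set, there are $2n$ points $x_i$ such that $\sup|w|\le60\sqrt n\max_i|w(x_i)|$ for all $w$ in the space.

Fix an integer $1\le N\le k$ and take $r=k/N$. On the part of $\mathcal X_H$ interior to one simplex, $W(H)$ restricts to a space of dimension at most $(d+1)(N+1)$. Choose sites for each of these spaces by the second result, and let $X$ be their union. These parts together are dense in $\mathcal X_H$, so

$$|X|\le C(k/N)^dN\qquad\text{and}\qquad\eta(W(H),X)\le C_1\sqrt N$$

for some $C_1=C_1(d)$. If $M\ge2C_1$, take $N=\min\{k,\lfloor(M/2C_1)^2\rfloor\}$ and apply Lemma 3 with $\varepsilon=1$. If $M<2C_1$, the first paragraph suffices. ■

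## 5 Hiding a Bump Between the Sites

The lower bounds have three ingredients. The first is duality. All measures $\mu$ below are signed and finitely supported, and $\|\mu\|$ is the sum of the absolute values of their weights.

**Lemma 6** ***A Small*** $\eta$ ***Produces an Annihilating Measure***
*Let $U$ be a vector space of bounded functions with $\eta(U,X)\le M$, where $M\ge1$. Let $f$ vanish on $X$ and equal $1$ at some $z\in\mathcal X$. Then there is a measure $\mu$ on $\mathcal X$ that annihilates $U$ and satisfies $\|\mu\|\le1$ and $\int f\,d\mu\ge1/(2M)$.*

**Proof 6** By the Hahn–Banach theorem, there are weights with $\sum_{x\in X}|\alpha_x|\le M$ such that $w(z)=\sum_x\alpha_xw(x)$ for all $w\in U$. Take $\mu=(\delta_z-\sum_x\alpha_x\delta_x)/(1+M)$. ■

The second ingredient is a version of the classical Radon inversion formula. Let $T(t)=\max\{0,1-|t|\}$, and let $d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$.

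**Lemma 7** ***A Compactly Supported Average of Ridge Functions***
*There is a continuous $g:\mathbb R\to\mathbb R$ with $|g(t)|\le C(1+|t|)^{-4}$ such that*

$$F(y):=\int(g*T)(\theta\cdot y)\,d\theta$$

*satisfies $F(0)=1$ and $F(y)=0$ for $|y|\ge2$.*

**Proof 7** Take a non-zero, real, even, smooth $\gamma$ supported in $[-1/2,1/2]$, and define $g$ by $\hat g(\nu)=|\nu|^{d+3}\hat\gamma(\nu)^2$. This function and its first four derivatives are integrable, which gives the decay of $g$. By Fourier inversion and polar coordinates,

$$F(y)=c\int_{\mathbb R^d}E(|\xi|)e^{i\xi\cdot y}\,d\xi,\qquad E(\nu):=\nu^4\hat\gamma(\nu)^2\hat T(\nu)\ge0.$$

The function $E$ is even and entire, with $|E(\nu)|\le Ce^{2|\mathrm{Im}\,\nu|}$. Hence $E\big((\zeta_1^2+\dots+\zeta_d^2)^{1/2}\big)$ is entire on $\mathbb C^d$. It is bounded by $Ce^{2|\mathrm{Im}\,\zeta|}$, because the imaginary part of the square root has modulus at most $|\mathrm{Im}\,\zeta|$. By the Paley–Wiener–Schwartz theorem, the continuous function $F$ is supported in the ball of radius $2$. Finally, $F(0)>0$, so we may rescale $g$. ■

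For $b\in[0,1)$, let $g_b(t)=\sum_{r\in b+\mathbb Z}g(r)T(t-r)$ be the linear spline interpolating $g$ on $b+\mathbb Z$. Its average over $b$ is $g*T$, so

$$F(y)=\int\!\!\int_0^1g_b(\theta\cdot y)\,db\,d\theta.\tag{4}$$

We consider two families of functions $\varphi_y(\omega)$, indexed by $y\in\mathbb R^d$, and attach a number $D$ to each.

- *Half-spaces:* $\omega=(\theta,\beta)\in\mathbb S^{d-1}\times\mathbb R$, $\ \varphi_y(\omega)=\mathbf 1[\theta\cdot y\ge\beta]$, and $D=d$.
- *Ridge splines:* $\omega=(\theta,b)\in\mathbb S^{d-1}\times[0,1)$, $\ \varphi_y(\omega)=g_b(\theta\cdot y)$, and $D=d-1$.

A *mixture* is a function $G(\omega)=\int\varphi_y(\omega)\,d\mu(y)$ with $\|\mu\|\le1$. Put

$$\varepsilon_D(n):=n^{-\frac12-\frac1{2D}}\quad(D\ge2),\qquad\qquad\varepsilon_1(n):=\frac{\log^5(2n)}{n}.$$

**Proposition 8** ***Mixtures Vanishing on a Random Sample Are Small***
*Fix either family. Let $\omega_1,\dots,\omega_n$ be independent samples from any Borel probability measure $P$, and let $\tau\ge1$. With probability at least $1-2^{-\tau}$, every mixture $G$ vanishing at $\omega_1,\dots,\omega_n$ satisfies*

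$$\int|G|\,dP\le C\big(\varepsilon_D(n)+\tau/n\big).$$

This third ingredient is proved in Appendix B. Both families have a $d$-dimensional parameter $\omega$, yet ridge splines behave like half-spaces in dimension $d-1$. That gain is what allows us to match Theorem 5.

## 6 Arrangements That Need a Lot of Data

The worst case is built from univariate splines with equally spaced breakpoints, placed along random directions.

**Theorem 9** ***Main Lower Bound: Theorem 5 Is Sharp***
*For every $k\ge1$ and $M\ge1$, there is a generic arrangement $H$ of $k$ hyperplanes with the following property. If $\Sigma$ is open at $H$, or if $\Sigma=V(H)$, then every $X\subset\mathcal X$ with $\eta(\Sigma,X)\le M$ satisfies*

$$|X|\ge c\Big(k+\frac{k^d}{M^{2d-2}}\Big)\quad(d\ge3),\qquad\qquad|X|\ge c\Big(k+\frac{k^2}{M^2\log^{10}(2M)}\Big)\quad(d=2).$$

**Proof 9** By Lemma 2, it suffices to treat $\Sigma=V(H)$. Let $n$ be the least integer for which the bound of Proposition 8, for ridge splines and $\tau=1$, is smaller than $1/(2M)$. Then $n\le CM^{(2d-2)/d}$ if $d\ge3$, and $n\le CM\log^5(2M)$ if $d=2$.

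Finiteness of $\eta$ forces $|X|\ge\dim V(H)>k$, so it remains to arrange that $|X|\ge c(k/n)^d$. If $n>k/2$, any generic $H$ will do. Otherwise, set $h=2\sqrt d\,n/k$.

Draw $(\theta_i,s_i)$, for $i=1,\dots,n$, independently and uniformly from $\mathbb S^{d-1}\times[0,1)$. Take all hyperplanes

$$\theta_i\cdot x=h(s_i+r),\qquad r\in\mathbb Z,$$

that meet the interior of the cube. There are at most $n(\sqrt d/h+1)\le k$ of them. Append independent, uniformly random hyperplanes meeting the interior until there are $k$, and call the result $H$.

This arrangement is almost surely generic. Indeed, almost surely any $d$ of the distinct normal directions, coordinate directions included, are independent. Moreover, among $d+1$ hyperplanes or facets with distinct directions, at least one has a continuously distributed offset given the others, so almost surely they have no common point.

Let $Z_h=\mathcal X\cap(4h\mathbb Z)^d$. This grid has at least $(4h)^{-d}$ points, and the open balls $B(z,2h)$ around them are disjoint. For $z\in Z_h$, put

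$$b_i(z)=s_i-\theta_i\cdot z/h\pmod 1.$$

For each fixed $z$, the pairs $(\theta_i,b_i(z))$ are independent and uniform. Call $z$ *good* if they satisfy the conclusion of Proposition 8. Each $z$ is good with probability at least $1/2$, so we can fix a generic realization in which at least half of the grid is good.

Suppose $\eta(V(H),X)\le M$, and suppose that $B(z,2h)$ contains no site for some good $z$. Apply Lemma 6 to $f(x)=F((x-z)/h)$, and use the resulting measure to form the mixture

$$G(\theta,b)=\int g_b\big(\theta\cdot(x-z)/h\big)\,d\mu(x).$$

The function $x\mapsto g_{b_i(z)}(\theta_i\cdot(x-z)/h)$ is a linear spline in $\theta_i\cdot x$ with breakpoints in $h(s_i+\mathbb Z)$. Its restriction to $\mathcal X$ therefore lies in $V(H)$, and so $G(\theta_i,b_i(z))=0$ for every $i$. Since $z$ is good, the mean of $|G|$ is less than $1/(2M)$. But (4) says that the mean of $G$ is $\int f\,d\mu\ge1/(2M)$, a contradiction.

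Hence every good ball contains a site, and $|X|\ge\frac12(4h)^{-d}\ge c(k/n)^d$. ■

Theorems 5 and 9 prove (2). We now turn to arrangements with no special structure. Let $\Omega$ be the set of $(\theta,\beta)$ for which the hyperplane $\theta\cdot x=\beta$ meets the interior of the cube.

**Theorem 10** ***Random Arrangements Need*** $k^d$ ***Sites***
*Let $a_j(x)=\theta_j\cdot x-\beta_j$, where the $k$ pairs $(\theta_j,\beta_j)$ are independent and uniform in $\Omega$. For each $\delta>0$, there is $c_{d,\delta}>0$ such that the following holds with probability at least $1-\delta$. For every $M\ge1$, every $\Sigma$ open at $H$, and every finite $X\subset\mathcal X$,*

$$\eta(\Sigma,X)\le M\quad\Longrightarrow\quad|X|\ge c_{d,\delta}\,\frac{k^d}{M^{2d^2/(d+1)}}.$$

**Proof 10** Let $n$ be a power of two, put $h=6\sqrt d\,n/k$, and suppose for now that $h\le1$. For $z$ in the grid $Z_h$ above, define

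$$\rho_z(\theta,\beta)=\big(1+|\beta-\theta\cdot z|/h\big)^{-2}.$$

For each $\theta$, the admissible $\beta$ form an interval of length between $1$ and $\sqrt d$ whose closure contains $\theta\cdot z$. Consequently, $h/3\le\int_\Omega\rho_z\,d\beta\,d\theta\le2h$. Let $P_z$ be the probability measure on $\Omega$ with density proportional to $\rho_z$. Call $z$ *good* if every half-space mixture vanishing at all $k$ pairs satisfies $\int|G|\,dP_z\le2C\varepsilon_d(n)$, with $C$ as in Proposition 8.

To estimate the probability of this, retain each pair independently with probability $\rho_z(\theta_j,\beta_j)$. The expected number retained is at least $kh/(3\sqrt d)=2n$. By Chebyshev's inequality, fewer than $n$ are retained with probability at most $2/n$. Given which indices are retained, those pairs are independent with law $P_z$. Apply Proposition 8 to the first $n$ of them with $\tau=n^{1/4}$, noting that $\tau/n\le\varepsilon_d(n)$. We find that $z$ fails to be good with probability at most $p_n:=2/n+2^{-n^{1/4}}$.

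By Markov's inequality, more than half of $Z_h$ fails with probability at most $2p_n$. Choose $n_0=n_0(\delta)$ so that the sum of $2p_n$ over powers of two $n\ge n_0$ is at most $\delta$. With probability at least $1-\delta$, at least half of the grid is then good for all such $n$ with $h\le1$. Assume this event.

Let $\eta(\Sigma,X)\le M$, so that $\eta(W(H),X)\le M$ by Lemma 2. Suppose $B(z,2h)$ contains no site for some good $z$. Apply Lemma 6 to $W(H)$ and $F((x-z)/h)$, and put $G(\theta,\beta)=\mu(\{x:\theta\cdot x\ge\beta\})$. This mixture vanishes at every $(\theta_j,\beta_j)$. It also vanishes almost everywhere outside $\Omega$, because $\mu$ annihilates constants. Since $|(g*T)'(t)|\le C(1+|t|)^{-2}$, the fundamental theorem of calculus gives

$$\frac1{2M}\le\int F\Big(\frac{x-z}h\Big)d\mu(x)=\frac1h\int_\Omega(g*T)'\Big(\frac{\beta-\theta\cdot z}h\Big)G(\theta,\beta)\,d\beta\,d\theta\le C\int|G|\,dP_z\le C_2\,\varepsilon_d(n)$$

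for some $C_2=C_2(d)$.

Now take $n\ge n_0$ to be the least power of two with $C_2\varepsilon_d(n)<1/(2M)$, so that $n\le C_{d,\delta}M^{2d/(d+1)}$. If the corresponding $h$ is at most $1$, then every good ball contains a site, and $|X|\ge\frac12(4h)^{-d}$. If $h>1$, the same inequality follows from $|X|\ge1$. In both cases $|X|\ge c(k/n)^d$, as required. ■

Random arrangements are almost surely generic, so Theorem 5 shows that the power $k^d$ in Theorem 10 is exact.

## 7 Future Work

Two gaps remain in the dependence on $M$. We do not know whether a logarithmic factor belongs in (2) when $d=2$. Also, for random arrangements, the exponent in Theorem 10 is $2d-2+\frac2{d+1}$, slightly larger than the one in Theorem 5.

**Question:** *Does a random arrangement satisfy $m(H,M)\asymp k+k^d/M^{2d-2}$ for all $M>1$?*

Our upper bound concerns stability alone. The sites added in Lemma 3 may leave the neurons very little room, and we claim no gain in approximation power over $V(H)$. It would be valuable to know how well networks can approximate when their arrangements, like those of Proposition 4, need only $O(k)$ sites.

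## 8 Conclusion

For shallow networks with a prescribed activation pattern, a bounded constant in (1) takes a number of sites proportional to the width in one variable. In $d$ variables, it typically takes the $d$th power of the width, even with optimally placed data and arbitrarily tight open constraints. Formula (2) describes the worst-case trade between data and stability. A multivariate theory with bounded $\eta$ and a linear amount of data will therefore have to freeze the neurons, use specially structured arrangements, or change the architecture.

## Appendix A. Supplementary Proof on Linearization

**Proof 3** Normalize $\|a_j\|_\infty=1$. Since $w\in W(H)$ determines its coefficients, there is $B=B(H)$ with $\sum_{j\ge0}\|\ell_j\|_\infty\le B\|w\|_\infty$. Put $r=\varepsilon/(6B)$.

By compactness, we can cover $\mathcal X$ by finitely many closed balls of radius at most $r$ with the following property: if the center $x^\circ\in\mathcal X$ has $a_j(x^\circ)\ne0$, then $a_j$ has no zero on the ball. Choose $0<\delta<\min\{r,1/2\}$ so that $|a_j|>\delta$ on the ball in all these cases.

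*Confining the neurons.* For each $j$, choose $d$ affinely independent points $z_1,\dots,z_d$ on the $j$th hyperplane, interior to the cube and on no other hyperplane. Add the $2d$ sites $z_i\pm\rho\nabla a_j$ to $X$, with $\rho>0$ small, and call the resulting set $X'$.

Consider affine functions of norm one that obey the $j$th sign constraints. Any limit of such functions as $\rho\to0$ vanishes at $z_1,\dots,z_d$ and is non-decreasing in the direction $\nabla a_j$, so it equals $a_j$. For small enough $\rho$, every admissible $\tilde a_j$ therefore has the form

$$\lambda(a_j+e),\qquad\lambda\ge0,\quad\|e\|_\infty\le\delta.\tag{5}$$

*Comparing with $W(H)$.* For $S,Z\in\Sigma(H,X')$, absorb the moduli of the outer weights to write

$$S-Z=\ell_0+\sum_jR_j,\qquad R_j=\sigma_j\mathrm{ReLU}(p_j)-\sigma_j'\mathrm{ReLU}(p_j').$$

Here $\sigma_j,\sigma_j'\in\{\pm1\}$, and $p_j,p'_j$ are admissible, with factors $\lambda_j,\lambda_j'$ in (5). Put $\ell_j=\sigma_jp_j-\sigma_j'p_j'$ and let $w\in W(H)$ have these coefficients. The sign constraints give $S-Z=w$ on $X$.

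Fix $x\in\mathcal X$. We claim that $|R_j(x)-t_j\ell_j(x)|\le4\delta\|\ell_j\|_\infty$ for some $t_j\in[0,1]$.

- If $|a_j(x)|>\delta$, then (5) shows that $t_j=\mathbf 1[a_j(x)>0]$ gives no error.
- If $|a_j(x)|\le\delta$ and $\sigma_j=\sigma_j'$, some $t_j\in[0,1]$ gives no error, since ReLU is non-decreasing and $1$-Lipschitz.
- If $|a_j(x)|\le\delta$ and $\sigma_j\ne\sigma'_j$, take $t_j=0$. Then $|R_j(x)|\le2\delta(\lambda_j+\lambda_j')$, while $\|\ell_j\|_\infty=\|p_j+p_j'\|_\infty\ge(\lambda_j+\lambda_j')/2$.

Let $x^\circ$ be the center of a ball containing $x$. Whenever $a_j(x^\circ)\neq0$, the first case applies and $t_j=\mathbf 1[a_j(x^\circ)>0]$. So (3) holds at $x^\circ$ with these $t_j$. An affine function $\ell$ on the cube is $2\|\ell\|_\infty$-Lipschitz, whence

$$|(S-Z)(x)|\le\big(1+(2r+4\delta)B\big)\|w\|_\infty\le(1+\varepsilon)\,\eta(W(H),X)\,\|S-Z\|_X.\qquad■$$

## Appendix B. Supplementary Proofs on Discrepancy

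We use two known results.

- *Packing* (Haussler, 1995; see Matoušek, 1999, Section 5.3). For any finitely supported probability measure on $\mathbb R^D$ and $0<\epsilon\le1$, a family of half-spaces whose pairwise symmetric differences have measure greater than $\epsilon$ has at most $C_D\epsilon^{-D}$ members. The usual statement has equal weights, and general weights follow by repeating points.
- *Partial coloring* (Lovett and Meka, 2015). If $e_1,\dots,e_N\in\mathbb R^q$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le q/16$, then some $\chi\in[-1,1]^q$ has $\|\chi\|_1\ge q/4$ and $|\langle\chi,e_i\rangle|\le\lambda_i\|e_i\|_2$ for all $i$.

**Lemma 11** ***Balancing Half-Spaces and Ridge Splines***
*For either family in Section 5 and any $\omega_1,\dots,\omega_q$, there is a non-zero $\chi\in\mathbb R^q$ with*

$$\sup_y\Big|\sum_i\chi_i\varphi_y(\omega_i)\Big|\le\kappa(q)\|\chi\|_1,\qquad\kappa(q):=\begin{cases}Cq^{-\frac12-\frac1{2D}}&D\ge2,\\ C\log^2(2q)/q&D=1.\end{cases}$$

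**Proof 11** At least $q/(2d)$ of the directions $\theta_i$ have a coordinate of largest modulus in the same position and with the same sign. Setting $\chi_i=0$ for the others only affects $C$. After permuting and reflecting coordinates, we may thus assume that $\theta_i=r_i(u_i,1)$ for all $i$, with $u_i\in\mathbb R^{d-1}$ and $d^{-1/2}\le r_i\le1$. Write $y=(y',y_d)$.

It suffices to prove the following claim. *Given $p_1,\dots,p_q\in\mathbb R^D$ and functions $\psi_i:\mathbb R\to[-1,1]$ of total variation at most $1$, there is $\chi$ with $\|\chi\|_1\ge q/4$ such that, for all $s\in\mathbb R$ and all half-spaces $A$,*

$$\Big|\sum_{i:\,p_i\in A}\chi_i\psi_i(s)\Big|\le C\sum_{l=0}^{L}(l+1)^{1/D}(q2^{-l})^{\frac12-\frac1{2D}},\qquad L:=\lceil\log_2q\rceil.\tag{6}$$

Indeed, the right side is $O(q^{1/2-1/(2D)})$ for $D\ge2$ and $O(\log^2(2q))$ for $D=1$. For half-spaces, apply the claim with $p_i=(u_i,\beta_i/r_i)$ and $\psi_i\equiv1$. For ridge splines, take $p_i=u_i$ and write

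$$g_{b_i}(\theta_i\cdot y)=C_3\int_{\mathbb R}\psi_i(s)\,\mathbf 1[u_i\cdot y'+y_d\ge s]\,\frac{ds}{1+s^2},\qquad\psi_i(s):=\frac{(1+s^2)\,r_i\,g_{b_i}'(r_is)}{C_3}.$$

The right derivative $g_b'$ is constant between consecutive knots and is $O((1+|t|)^{-4})$, uniformly in $b$. So each $\psi_i$ meets the hypotheses once $C_3=C_3(d)$ is large, and integrating (6) gives the lemma.

We prove the claim by chaining twice. The map $s\mapsto\psi(s)=(\psi_i(s))_i$ has total variation at most $q$ in $\ell^1$. A maximal set of its values with pairwise $\ell^1$ distances greater than $q2^{-l}$ therefore has at most $2^l$ elements. Link each element of the $l$th such net to a nearest element of the preceding one. This gives

$$\psi(s)=v_0+\dots+v_L+v_*,\qquad\|v_*\|_1\le1,$$

where $v_l$ lies in a fixed set of at most $2^l$ vectors and $\|v_l\|_2^2\le\|v_l\|_\infty\|v_l\|_1\le4q2^{-l}$.

Next fix one such non-zero vector $v$, and consider its restrictions $v^A=(v_i\mathbf 1[p_i\in A])_i$. Apply the packing bound with weights $v_i^2/\|v\|_2^2$. It shows that these restrictions have $\ell^2$ nets of radius $2^{-j}\|v\|_2$ and cardinality at most $C4^{jD}$, for each $j\ge0$. There are finitely many restrictions, so the nets eventually contain them all. Linking the nets as before, we write each $v_l^A$ as a finite sum with at most one term from each of certain fixed sets $E_{l,j}$, $j\ge0$, where

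$$|E_{l,j}|\le N_{l,j}:=C2^l4^{jD}\qquad\text{and}\qquad\|e\|_2\le4\sqrt q\,2^{-l/2-j}\quad(e\in E_{l,j}).$$

Put $R_{l,j}=80(l+1)^2N_{l,j}/q$, and give the vectors of $E_{l,j}$ the threshold $\lambda_{l,j}=\sqrt{32\log\max\{1,R_{l,j}\}}$. Since $R_{l,j}$ is geometric in $j$ with ratio at least $4$,

$$\sum_{l,j}N_{l,j}e^{-\lambda_{l,j}^2/16}=\sum_l\frac q{80(l+1)^2}\sum_j\min\{R_{l,j},R_{l,j}^{-1}\}\le\frac q{80}\cdot\frac{\pi^2}6\cdot\frac83\le\frac q{16}.$$

Let $\chi$ be the resulting partial coloring. Using $2^{-j}=(R_{l,0}/R_{l,j})^{1/(2D)}$, we get

$$|\langle\chi,v_l^A\rangle|\le4\sqrt{q2^{-l}}\;R_{l,0}^{1/(2D)}\sum_j\lambda_{l,j}R_{l,j}^{-1/(2D)}\le C(l+1)^{1/D}(q2^{-l})^{\frac12-\frac1{2D}}.$$

The sum over $j$ is bounded because its terms vanish for $R_{l,j}\le1$ and decay geometrically afterward. Summing over $l$ and adding $|\langle\chi,v_*^A\rangle|\le1$ proves (6). ■

**Proof 8** Fix $1\le v\le n$ and put $t=2\kappa(v)$. A mixture $G$ labels a point $\omega$ with $1$ if $G(\omega)>t$, labels it $0$ if $G(\omega)=0$, and otherwise leaves it unlabeled. A class of mixtures *shatters* a set if it realizes every complete labeling of that set.

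*No $v$ points are shattered.* Otherwise, take $\chi$ from Lemma 11 for these points. Choose $G_+$ with label $1$ where $\chi_i>0$ and label $0$ elsewhere, and choose $G_-$ likewise for $\chi_i<0$. Then

$$t\|\chi\|_1<\sum_i\chi_i\big(G_+(\omega_i)-G_-(\omega_i)\big)\le2\kappa(v)\|\chi\|_1,$$

contradicting the choice of $t$.

*Few complete labelings suffice.* Fix a list of $2n$ points. We show, following Alon, Hanneke, et al. (2021), that some family of at most $2^{K_v}$ complete labelings, where

$$K_v:=v\log_2^2(2en/v),$$

contains an extension of the partial labeling of every mixture.

For a class $\mathcal A$ of mixtures, let $s(\mathcal A)$ count the subsets of the list that it shatters. Let $\mathcal A_0,\mathcal A_1$ be the subclasses that label a given point $0$ and $1$. Then $s(\mathcal A_0)+s(\mathcal A_1)\le s(\mathcal A)$. Indeed, neither subclass shatters a set containing that point, and a set shattered by both is still shattered by $\mathcal A$ when the point is added.

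Given $G$, start with $\mathcal A$ equal to the class of all mixtures and scan the list. At each point, guess the label $i$ maximizing $s(\mathcal A_i)$, breaking ties toward $0$. If $G$ has the opposite label, record the position, output that label, and replace $\mathcal A$ by $\mathcal A_{1-i}$. Otherwise, output the guess and keep $\mathcal A$.

The output extends the labeling of $G$ and is determined by the recorded positions. Initially $s(\mathcal A)\le(2en/v)^v$. Each record at least halves $s(\mathcal A)$, and $s(\mathcal A)\ge1$ throughout because $G\in\mathcal A$. So there are at most $u=v\log_2(2en/v)$ records. As $u\ge v$, the number of possible outputs is at most

$$\sum_{i\le u}\binom{2n}i\le\Big(\frac{2n}v\Big)^u\Big(1+\frac v{2n}\Big)^{2n}\le\Big(\frac{2en}v\Big)^u=2^{K_v}.$$

*Double sampling.* We now use the argument of Vapnik and Chervonenkis (1971). Put $p_v=2(K_v+v+\tau+1)/n$. Let $\mathcal E_v$ be the event that some mixture vanishes on the sample while $P(G>t)>p_v$. (Such events are projections of Borel sets, hence measurable after completion.)

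Draw a second, independent sample of size $n$. Since $np_v\ge8$, Chebyshev's inequality shows that a mixture witnessing $\mathcal E_v$ exceeds $t$ at $np_v/2$ or more of the new points with conditional probability at least $1/2$.

Pair the two samples index by index, and condition on the unordered pairs. A fixed complete labeling with at least $np_v/2$ ones is zero on the whole first sample with probability at most $2^{-np_v/2}$. Therefore

$$\Pr(\mathcal E_v)\le2\cdot2^{K_v}\cdot2^{-np_v/2}=2^{-v-\tau}.$$

With probability at least $1-2^{-\tau}$, no $\mathcal E_v$ occurs. Since the negative of a mixture is a mixture, every $G$ vanishing on the sample then satisfies $P(|G|>2\kappa(v))\le2p_v$ for all $v\le n$.

*Integration.* Let $J=\lfloor\log_2n\rfloor$ and $t_j=2\kappa(2^j)$, and let $t_{-1}=C$ be a uniform bound on all mixtures. Considering the least $j\ge0$ with $|G|>t_j$, if there is one, shows that $|G|\le t_J+\sum_{j=0}^Jt_{j-1}\mathbf 1[|G|>t_j]$. Hence

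$$\int|G|\,dP\le2\kappa(2^J)+\frac Cn\sum_{j=0}^J\kappa(2^j)\Big(2^j(J-j+4)^2+\tau\Big).$$

The terms involving $\tau$ contribute $O(\tau/n)$. If $D\ge2$, then $2^j\kappa(2^j)$ grows geometrically, so the remaining terms contribute $O(\kappa(n))$. If $D=1$, they contribute $O((J+1)^5/n)$. In both cases this is $O(\varepsilon_D(n))$. ■

## References

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In *Proceedings of STOC*, 2021. arXiv:2001.11704.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021.

J. Berner, P. Grohs, and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. In *Proceedings of ICLR*, 2023. arXiv:2205.13531.

J. Bona-Pellissier, F. Malgouyres, and F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. arXiv:2206.07424, 2022.

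B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.

A. Cohen, M. Dolbeault, O. Mula, and A. Somacal. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314, 2022.

W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis*, 8:158–177, 1971.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

B. Kashin, S. Konyagin, and V. Temlyakov. Sampling discretization of the uniform norm. arXiv:2104.01229, 2021.

D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

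S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015. arXiv:1203.5747.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13:593–601, 1995.

J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

T. Winckelman and S. Foucart. A different perspective on out-of-sample generalization. Submitted to *Journal of Machine Learning Research*, 2026.

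Y. Xia and Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.
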